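\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Deformations of Entanglement-Assisted\\ Repetition and Accumulator Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For odd $n$, the entanglement-assisted (EA) repetition code encodes one qubit
into $n$ channel qubits with distance $n$, and its dual is the EA accumulator
code. We ask how much freedom these parameters leave when the encoder may be
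any unitary on the $n$ qubits. For every odd $n\geq3$, we prove that such
codes depend on exactly $2^{n-1}-n-1$ real parameters, up to single-qubit
unitaries. Outside a set of smaller dimension, each is equivalent to the
repetition code followed by a diagonal gate. We also determine the tangent
space at every such code: it is spanned by exact deformations, called twists,
which rotate an odd number of qubits. For each $n$, finitely many codes
generate all the others under twists. The same results hold for the dual
codes, and for the unassisted qubit MDS codes $((N,2^{N-2},2))$ of even length
$N\geq4$, which therefore depend on exactly $2^{N-2}-N$ parameters.
\end{abstract}

\section{Introduction}

Entanglement shared in advance lets a sender and a receiver reach code
parameters that are otherwise impossible \cite{BDH06}. An $[[n,k,d;c]]$
entanglement-assisted quantum error-correcting (EAQEC) code consumes $c$ ebits
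and sends $k$ information qubits through $n$ channel qubits with minimum
distance $d$. The extreme example is the $[[n,1,n;n-1]]$ EA repetition code of
Lai and Brun \cite{LB13}, defined for odd $n$. Its receiver can recover the
information qubit from any one channel qubit, together with his halves of the
ebits.

Lai, Brun, and Wilde showed that this code is dual to the $[[n,n-1,2;1]]$
accumulator code, that one short CNOT circuit encodes both, and that no
stabilizer code has either set of parameters when $n$ is even \cite{LBW14}.
Their duality exchanges the roles of the encoder's inputs, so it makes sense
for encoders outside the Clifford group. This leads to the question of the
present paper. \emph{In how many independent ways can the dual pair of
repetition and accumulator codes be deformed without losing distance, and
what are the deformations?}

The closest earlier work is by Rains \cite{Rains99a}, who studied unassisted
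$((N,2^{N-2},2))$ codes. These correspond to our dual pairs with $N=n+1$.
Rains proved that the code is unique for $N=4$, constructed a nonadditive
example for each even $N\geq6$, and excluded odd $N$. Nonadditive EA codes
have been considered in Refs.~\cite{GHW22,DN26}. Continuous families of codes
and of perfect tensors have been explored in small cases
\cite{Geng22,GSHZ26}, in Ref.~\cite{Geng22} by a computer calculation of a
tangent space. To our knowledge, neither the dimension of the set of
$((N,2^{N-2},2))$ codes nor its tangent spaces were known for any even
$N\geq6$.

A classical theory served as our guide. Quaternary MDS codes of distance two
are the same as multiary quasigroups of order four. Potapov and Krotov proved
that almost all of them are \emph{semilinear}, that is, obtained from the
linear code by inserting a Boolean function \cite{PK06}. They later proved
that all the others are compositions of shorter codes \cite{KP09}. The phase
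codes and twists below are quantum counterparts of semilinear codes and of the
switchings in Ref.~\cite{Krotov08}. The classical proofs proceed by fixing the
symbol in one coordinate. This is not available for qubits, where no code of
the next smaller length exists, and we use a Hilbert-space inequality instead.

Our results concern exact qubit codes whose encoder is unitary and has all its
outputs transmitted. For odd $n\geq3$ they are as follows.
\begin{itemize}
\item We determine the tangent space at every code of distance $n$. It is a
direct sum, over the odd subsets of the channel qubits, of spaces of dimension
$0$, $1$, or $3$. Each summand integrates to exact deformations, which we call
twists (Theorem~\ref{thm:tangent}).

\item We prove that the codes depend on exactly $2^{n-1}-n-1$ parameters up to
equivalence. Outside a set of smaller dimension, they are equivalent to the
repetition code followed by a diagonal gate (Theorem~\ref{thm:dimension}).

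\item We deduce that almost all codes in this largest family need
$\Omega(2^n)$ two-qubit gates to encode (Corollary~\ref{cor:gates}).

\item We prove that, for each $n$, the codes fall into finitely many classes
under twisting (Theorem~\ref{thm:finite}). We do not determine the number of
classes for $n\geq5$.
\end{itemize}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:duality} describes a
code and its dual by a single projector and gives two constructions.
Section~\ref{sec:deform} computes the tangent space, Section~\ref{sec:count}
counts parameters, and Section~\ref{sec:finite} treats twist classes. We close
with open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\sigma_x,\sigma_y,\sigma_z$ or $X,Y,Z$ for the Pauli matrices, and
$\sigma_w=\sum_a w_a\sigma_a$ for $w\in\mathbb{R}^3$. A superscript $(j)$
indicates the qubit acted on, and $Z_S=\prod_{j\in S}Z^{(j)}$. Let $\cA$ be the
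algebra of operators on a given finite set of qubits. It has the normalized
trace $\tau$, the inner product $\langle A,B\rangle=\tau(A^\dagger B)$, and the
associated norm $\|\cdot\|$.

The map
\[
E_j(A)=\tfrac14\Big(A+\sum_a\sigma_a^{(j)}A\sigma_a^{(j)}\Big)
\]
is the normalized partial trace over qubit $j$. The $E_j$ are commuting
orthogonal projections on $\cA$. We call $A$ \emph{trivial on $j$} if
$E_jA=A$, and in that case $E_j(AB)=AE_j(B)$. For a set $D$ of qubits, let
\[
E_D=\prod_{j\in D}E_j,\qquad \Pi_D=\prod_{j\in D}(1-E_j),
\]
and write $\Pi$ when $D$ contains all the qubits. An operator \emph{acts on
$S$} if it is trivial outside $S$. It has \emph{support $S$} if, in addition,
$E_j$ annihilates it for every $j\in S$. It has \emph{full weight} if it is
fixed by $\Pi$. Every operator is uniquely a sum of components with distinct
supports.

We also use the linear map
$\theta(A)=(Y\otimes\cdots\otimes Y)A^T(Y\otimes\cdots\otimes Y)$. It
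multiplies an operator with support $S$ by $(-1)^{|S|}$, commutes with each
$E_j$, and satisfies $\theta(AB)=\theta(B)\theta(A)$. Its use in parity
arguments follows Ref.~\cite{HGS17}.

We need the following facts from real algebraic geometry
\cite[Chapters 2 and 3]{BCR98}. A semialgebraic set is a finite disjoint union
of connected smooth semialgebraic manifolds, and its dimension is the largest
of their dimensions. A polynomial image of a semialgebraic set is
semialgebraic, of no larger dimension. A nonempty real algebraic set is a
smooth manifold outside some proper algebraic subset.

\section{Repetition and Accumulator Codes with Arbitrary Encoders}
\label{sec:duality}

\subsection{Duality and the Code Projector}

Alice applies a unitary $U$ to qubits $1,\dots,n$, where $n\geq2$. The first
input is her information qubit, and the others are her halves of $n-1$ ebits.
Bob's halves are noiseless. The logical operators are
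$L_w=U\sigma_w^{(1)}U^\dagger$, and they satisfy
\begin{equation}\label{eq:pauli}
L_wL_{w'}=(w\cdot w')I+iL_{w\times w'}.
\end{equation}
They determine $U$ up to a unitary on the ebit inputs, which Bob can undo. We
therefore identify a code with its triple $(L_x,L_y,L_z)$. Two codes are
\emph{equivalent} if they differ by single-qubit unitaries on the information
qubit and on the channel qubits. Following Ref.~\cite{LBW14}, the \emph{dual}
code uses the same $U$, with an ebit in the first input and information qubits
in the others.

By the Knill--Laflamme conditions \cite{KL97}, either code detects an error $A$
exactly when the partial trace of $U^\dagger AU$ over its ebit inputs is a
multiple of the identity. To treat both codes at once, add a reference qubit
$0$ and put
\begin{equation}\label{eq:P}
P=\tfrac14(I+F),\qquad F=-\sum_a\sigma_a^{(0)}L_a .
\end{equation}
Thus $P$ is the singlet projector on qubits $0$ and $1$, conjugated by $U$. We
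call an orthogonal projector $P$ on qubits $0,\dots,n$ a \emph{code projector}
if
\begin{equation}\label{eq:code}
E_j(P)=I/4\qquad\text{for }j=0,\dots,n,
\end{equation}
or equivalently if $F=4P-I$ has full weight. The code projectors form a compact
real algebraic set $\cV_n$.

The next proposition collects elementary facts. The passage between EA codes
and pure unassisted codes is known \cite{GHW22}, and with it the last
assertion also follows from Ref.~\cite[Theorem 2]{Rains99a}.

\begin{proposition}\label{prop:dual}
The following are equivalent: the code of $U$ has distance $n$; its dual has
distance at least $2$; the operator \eqref{eq:P} is a code projector. Every
code projector arises from a unique code in this way. The ranges of the code
projectors are exactly the $((n+1,2^{n-1},2))$ codes. For even $n$, the set
$\cV_n$ is empty.
\end{proposition}

\begin{proof}
The code of $U$ detects $A$ if and only if $\tau(L_aA)=0$ for $a=x,y,z$. So it
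has distance $n$ if and only if each $L_a$ has support $\{1,\dots,n\}$, which
is \eqref{eq:code}. Put $L_0=\sigma_0=I$, and let $E_L$ be the orthogonal
projection $A\mapsto\frac14\sum_aL_aAL_a$, with $a\in\{0,x,y,z\}$. The dual
code detects a traceless $A$ if and only if $E_LA=0$. With $a$ and $b$ running
over all four values,
\[
\sum_b\|E_L\sigma_b^{(j)}\|^2
=\tfrac14\sum_{a,b}\tau\big(\sigma_b^{(j)}L_a\sigma_b^{(j)}L_a\big)
=\sum_a\|E_jL_a\|^2 .
\]
The term $b=0$ on the left and the term $a=0$ on the right both equal $1$.
This proves the equivalence.

The condition $E_jP=I/4$ says that the four projectors
$\sigma_b^{(j)}P\sigma_b^{(j)}$ sum to $I$. This holds if and only if $P$ has
rank $2^{n-1}$ and
\begin{equation}\label{eq:pure}
P\sigma_b^{(j)}P=0\qquad(b=x,y,z).
\end{equation}
So the code projectors are the projectors of pure $((n+1,2^{n-1},2))$ codes.
Every code that meets the quantum Singleton bound is pure \cite{Rains99b}.

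Given $P\in\cV_n$, write an orthonormal basis of its range as
$(|0\rangle|\beta_r\rangle-|1\rangle|\alpha_r\rangle)/\sqrt2$. By
\eqref{eq:pure} for $j=0$, the $2^n$ vectors $\alpha_r,\beta_r$ are
orthonormal. The unitary with $U|0,r\rangle=|\alpha_r\rangle$ and
$U|1,r\rangle=|\beta_r\rangle$ gives \eqref{eq:P}, and $P$ determines the
$L_a$.

If $n$ is even, then $\theta$ fixes each $L_a$. Applying it to $L_xL_y=iL_z$
gives $L_yL_x=iL_z$, which contradicts \eqref{eq:pauli}.
\end{proof}

\begin{remark}
Ancillas and other entangled states give no further codes. Suppose Alice
applies an isometry $V$ to her information qubit and to her part of a pure
shared state, whose marginal $\rho'$ we may take to have full rank. Suppose
that Bob can decode from his part $B$ together with any one of the output
qubits $A_1,\dots,A_n$. Entangle the information qubit maximally with a
reference $R$, and let $A_j'$ denote the outputs other than $A_j$. Since
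$I(R;B)=0$ and the total state is pure,
\[
2=I(R;A_j|B)=H(A_j|B)+H(A_j|A_j').
\]
Both terms are at most $1$, so $H(A_j|A_j')=1$ for every $j$. Hence the output
$V(I/2\otimes\rho')V^\dagger$ is maximally mixed. So $V$ is unitary and the
shared state consists of $n-1$ ebits.
\end{remark}

\emph{From now on $n\geq3$ is odd.} Then $\theta$ fixes every full-weight
operator on qubits $0,\dots,n$, and $\theta(P)=P$ for $P\in\cV_n$. We use the
words code and code projector interchangeably. Equivalence is conjugation of
$P$ by single-qubit unitaries.

Let $\cA P=\{AP:A\in\cA\}$. The following is the familiar property of a Jones
projection \cite{Jones83}.

\begin{lemma}\label{lem:basic}
For $P\in\cV_n$ and any qubit $j$, the map $A\mapsto AP$ is a bijection from the
operators trivial on $j$ onto $\cA P$. Its inverse is $M\mapsto4E_jM$, and
$\|AP\|=\|A\|/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:code}, $E_j(AP)=A/4$ and $\|AP\|^2=\tau(A^\dagger AP)=\|A\|^2/4$.
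Both spaces have dimension $4^n$.
\end{proof}

\subsection{Phase Codes and Concatenated Codes}

The EA repetition code has $L_x=X^{\otimes n}$ and $L_z=Z^{\otimes n}$. If we
follow its encoder by a diagonal unitary $\Lambda$, we obtain
\begin{equation}\label{eq:phase}
L_x=\Lambda X^{\otimes n}\Lambda^\dagger,\qquad L_z=Z^{\otimes n}.
\end{equation}
Both $L_x$ and $L_y=iL_xL_z$ flip every bit, so they lie in the span of
$\{X,Y\}^{\otimes n}$ and the distance is still $n$. We call these codes
\emph{phase codes}. They form a torus of dimension $2^{n-1}$, with one phase
for each pair of complementary strings. The construction is elementary. Pairs
of complementary strings are used in Ref.~\cite{SSW07}, and inserting phases is
a known way to deform highly entangled states \cite{BR20}. Our concern is the
converse.

We can also take a code in $\cV_t$ and encode one of its channel qubits with a
code in $\cV_s$, where $s,t\geq3$. The result, with its channel qubits in any
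order, is a \emph{concatenated code} in $\cV_{s+t-1}$.

\begin{example}\label{ex:concat}
Let $\ell_w=w_xXXX-w_yYYY+w_zZZZ$ be the logical operators of the repetition
code of length three. Let $R\in SO(3)$ have columns $R_x,R_y,R_z$.
Concatenating two copies with the rotation $R$ between them gives
\[
L_w=w_x\,XX\otimes\ell_{R_x}-w_y\,YY\otimes\ell_{R_y}+w_z\,ZZ\otimes\ell_{R_z}.
\]
A nonzero $L_w$ is a product of single-qubit operators only if both $w$ and
$Rw$ lie on coordinate axes. If $R$ maps no coordinate axis to a coordinate
axis, this code of length five is therefore not equivalent to a phase code.
\end{example}

\section{Deformations of Code Projectors}\label{sec:deform}

\subsection{Twists}

Fix $P\in\cV_n$. Let $S\subset\{0,\dots,n\}$ have odd size, and let $T$ be its
complement, which also has odd size. Define
\[
\cB_S=\{u\text{ acting on }S:\ uP=vP\text{ for some }v\text{ acting on }T\}.
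\]
The operator $v$ is unique, since $v=4E_S(uP)$. We call it the \emph{partner}
of $u$. It is Hermitian when $u$ is, because $E_S(uP)=E_S(Pu)$. Let
$\cH_S=\cH_S(P)$ be the real space of traceless Hermitian elements of $\cB_S$.

\begin{lemma}\label{lem:twist}
Let $u\in\cH_S$ have partner $v$.
\begin{enumerate}
\item[(a)] The operators $u$ and $v$ have supports $S$ and $T$. In particular,
$u\mapsto v$ is an isomorphism from $\cH_S$ to $\cH_T$.
\item[(b)] $uP+Pu=(u+v)/2$, and $PuP=0$.
\item[(c)] $u^2=\|u\|^2I$, and $\dim\cH_S\in\{0,1,3\}$.
\item[(d)] $P'=e^{iu}Pe^{-iu}$ is a code projector, and $u\in\cH_S(P')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider any $u\in\cB_S$. For $j\in S$ and $l\in T$,
\[
E_ju=4E_jE_l(uP)=4E_lE_j(vP)=E_lv .
\]
This operator acts on $S$ and also on $T$, so it equals $\tau(u)I$. Hence the
claim about supports holds for every traceless element of $\cB_S$.

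(b) By (a) and Lemma~\ref{lem:basic}, $uP-(u+v)/4$ has full weight. So it
equals its image under $\theta$, which is $-Pu+(u+v)/4$. This is the first
identity. Multiplying it by $P$ on both sides gives $2PuP=PuP$.

(c) The space $\cB_S$ is an algebra, because $uu'P=uv'P=v'uP=v'vP$. The
traceless part of $u^2$ therefore has support $S$, and $\theta$ negates it. But
$\theta(u^2)=(-u)^2=u^2$, so this part vanishes. It follows that orthogonal
elements of $\cH_S$ anticommute. If $u_x,u_y\in\cH_S$ are orthonormal, then
$u_z=-iu_xu_y$ is a third orthonormal element. No nonzero operator anticommutes
with all three, so there is no fourth.

(d) We have $e^{iu}P=e^{iv}P$, so $P'=e^{iu}Pe^{-iu}=e^{iv}Pe^{-iv}$. The first
expression gives \eqref{eq:code} for $j\in T$, and the second gives it for
$j\in S$. Also $uP'=vP'$, because $u$ and $v$ commute with $e^{iu}$.
\end{proof}

We call the passage from $P$ to $P'$ a \emph{twist}. By (d), its inverse is
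also a twist. Since $S$ and $T$ give the same twists, it is enough to consider
odd subsets $S$ of $\{1,\dots,n\}$. A twist then appends the gate $e^{iu}$ to
the encoder.

If $|S|=1$ or $|S|=n$, then $\dim\cH_S=3$ by Lemma~\ref{lem:basic}, and the
twists are the equivalences. We call the other odd subsets of $\{1,\dots,n\}$
\emph{proper}. Their number is
\[
m_n=2^{n-1}-n-1 .
\]

\begin{example}\label{ex:phase}
A phase code satisfies $Z^{\otimes(n+1)}P=-P$, so $Z_S\in\cH_S$ for every odd
$S$. These twists lead from the repetition code to every phase code, since the
$Z_S$ with $|S|$ even commute with the operators \eqref{eq:phase}. For the
repetition code itself, each $\cH_S$ is spanned by $X_S$, $Y_S$, and $Z_S$.
Twisting it on three qubits produces Example~\ref{ex:concat}.
\end{example}

\subsection{A Bound on the Full-Weight Component}

The next theorem is our main tool. It says that at most half of the squared
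norm of a traceless element of $\cA P$ lies on Pauli operators of full weight,
and it describes the extremal elements. Here $\cB_S$ is defined as above, but
$S$ may have any size.

\begin{theorem}\label{thm:weight}
Let $P\in\cV_n$ and $M\in\cA P$. Then
\[
\|\Pi M\|^2\leq\tfrac12\|M\|^2+|\tau(M)|^2 .
\]
If equality holds, then for every $S\subseteq\{1,\dots,n\}$ the component of
$E_0M$ with support $S$ belongs to $\cB_S$.
\end{theorem}

\begin{proof}
For a nonempty set $D$ of qubits, define a Hermitian form on $\cA P$ by
\[
q_D(M)=\tfrac12\|M\|^2+\|E_DM\|^2-\|\Pi_DM\|^2=\langle M,K_DM\rangle ,
\]
where $K_DM=(\frac12M+E_DM-\Pi_DM)P$ is self-adjoint on $\cA P$. The inequality
states that $q_D\geq0$ for $D=\{0,\dots,n\}$.

\emph{Step 1: $q_D$ increases with $D$.} Let $D'=D\cup\{k\}$ with $k\notin D$.
Put $A=4E_DM$, and write $M=M_1+M_2$ with $M_1=AP=(A+AF)/4$. Since $A$ is
trivial on $D$ and $F$ has full weight,
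\[
E_DM_1=A/4,\qquad\Pi_DM_1=AF/4 .
\]
Applying $E_k$ to the first equation and $1-E_k$ to the second gives
\[
E_{D'}M_1-\Pi_{D'}M_1=E_kM_1-AF/4 .
\]
Now $FP=3P$, and $(E_kM_1)P=M_1/4$ by Lemma~\ref{lem:basic}. Therefore
\[
K_DM_1=K_{D'}M_1=\big(\tfrac12+\tfrac14-\tfrac34\big)M_1=0 .
\]
Since $E_DM_2=0$, we conclude that
\[
q_{D'}(M)-q_D(M)=q_{D'}(M_2)-q_D(M_2)
=\|\Pi_DM_2\|^2-\|\Pi_{D'}M_2\|^2\geq0 .
\]

\emph{Step 2: three qubits.} Define $Q_DM=4(E_DM)P$. For any $j\in D$, the
bijection of Lemma~\ref{lem:basic} carries $E_D$ to $Q_D$. Hence $Q_D$ is an
orthogonal projection on $\cA P$, and
\[
Q_{\{j\}}=1,\qquad\|E_DM\|^2=\tfrac14\|Q_DM\|^2,\qquad
Q_DQ_{D'}=Q_{D\cup D'}\ \text{ if }D\cap D'\neq\emptyset .
\]
For distinct $i,j,k$, the operator
\[
\Delta_{ijk}=(1-Q_{ij})(1-Q_{ik})(1-Q_{jk})=1-Q_{ij}-Q_{ik}-Q_{jk}+2Q_{ijk}
\]
is thus an orthogonal projection. Expanding $\Pi_{\{i,j,k\}}$ gives
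\[
\|\Pi_{\{i,j,k\}}M\|^2
=\tfrac14\langle M,(1+Q_{ij}+Q_{ik}+Q_{jk}-Q_{ijk})M\rangle ,
\]
so $q_{\{i,j,k\}}(M)=\frac14\|\Delta_{ijk}M\|^2$. With Step 1, this proves the
inequality. It also shows that in the case of equality, $M$ lies in the common
kernel $\cK$ of all the $\Delta_{ijk}$.

\emph{Step 3: the space $\cK$.} The reflections $r_{ij}=2Q_{ij}-1$ commute
whenever they share an index, and
\begin{equation}\label{eq:reflect}
r_{ij}r_{ik}-r_{jk}=2\Delta_{ijk}.
\end{equation}
We claim that each $r_{0l}$ preserves $\cK$. Let $M\in\cK$ and $M'=r_{0l}M$. If
$0,i,j,l$ are distinct, then \eqref{eq:reflect} gives
\[
r_{0i}r_{0j}M'=r_{0i}r_{jl}M=r_{0i}r_{ij}r_{il}M=r_{ij}r_{0i}r_{il}M=r_{ij}M' .
\]
So $\Delta_{0ij}M'=0$. The same holds for $l\in\{i,j\}$, because $r_{0l}$ then
commutes with $\Delta_{0ij}$. For distinct nonzero $i,j,k$, these relations
yield
\[
\langle M',r_{ij}r_{ik}M'\rangle
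=\langle r_{0i}r_{ij}M',r_{0i}r_{ik}M'\rangle
=\langle r_{0j}M',r_{0k}M'\rangle
=\langle M',r_{jk}M'\rangle .
\]
By \eqref{eq:reflect}, $\Delta_{ijk}M'=0$. This proves the claim.

It follows that $\cK$ is spanned by joint eigenvectors of
$r_{01},\dots,r_{0n}$, and it suffices to treat one such $M$. Let
$S=\{l:r_{0l}M=-M\}$ and $u=4E_0M$. Then $M=uP$, and $u$ has support $S$. If
$S$ is empty, $u$ is a scalar and there is nothing to prove. Otherwise fix
$i\in S$. For every other $j\in S$ we have $r_{ij}M=r_{0i}r_{0j}M=M$. So
$v=4E_iM$ is trivial on all of $S$. Since $vP=M=uP$, we have $u\in\cB_S$.
\end{proof}

\subsection{The Tangent Space}

Linearizing $P^2=P$ and \eqref{eq:code} gives the tangent space
\[
\cT_P=\{W=W^\dagger:\ WP+PW=W,\ \Pi W=W\}.
\]
It contains the velocity of every smooth curve in $\cV_n$ through $P$.

\begin{theorem}\label{thm:tangent}
For odd $n\geq3$ and every $P\in\cV_n$, the map $h\mapsto i[h,P]$ is an
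isomorphism
\[
\bigoplus_{S\subseteq\{1,\dots,n\},\ |S|\text{ odd}}\cH_S(P)
\ \longrightarrow\ \cT_P .
\]
\end{theorem}

\begin{proof}
The sum is direct because the summands have different supports. The map takes
values in $\cT_P$ by Lemma~\ref{lem:twist}(d). By Lemma~\ref{lem:twist}(b) we
have $i[h,P]P=ihP$, so the map is injective by Lemma~\ref{lem:basic} with
$j=0$.

Now let $W\in\cT_P$ and $M=WP$. Then $W=M+M^\dagger$ and $PWP=0$. Hence
$\tau(M)=0$ and $M^2=0$, and so $\|W\|^2=2\|M\|^2$. Since $\theta$ fixes $W$
and $P$, we have $\theta(M)=PW=M^\dagger$. Thus $M$ and $M^\dagger$ have the
same full-weight component, which must be $W/2$. Therefore
\[
\|\Pi M\|^2=\tfrac14\|W\|^2=\tfrac12\|M\|^2 ,
\]
and equality holds in Theorem~\ref{thm:weight}.

Put $h=-4iE_0M$, so that $M=ihP$. From $E_0W=0$ we get
$E_0(M^\dagger)=-E_0M$. It follows that $h^\dagger=h$ and $\theta(h)=-h$. So
the components of $h$ are Hermitian, and only those with support of odd size
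can be nonzero. By Theorem~\ref{thm:weight}, the component with support $S$
lies in $\cH_S$. Finally, $W=M+M^\dagger=i[h,P]$.
\end{proof}

In particular, every equivalence class is a manifold of dimension exactly
$3(n+1)$, and
\begin{equation}\label{eq:dimT}
\dim\cT_P=3(n+1)+\sum_{S\text{ proper}}\dim\cH_S(P).
\end{equation}

\section{The Number of Parameters}\label{sec:count}

\subsection{Recognizing the Two Constructions}

The dimensions in \eqref{eq:dimT} carry structural information. A summand of
dimension three signals a concatenation. If all summands have dimension one,
we have a phase code.

\begin{lemma}\label{lem:concat}
If $\dim\cH_S=3$ for a proper $S$, then $P$ is a concatenated code.
\end{lemma}

\begin{proof}
Choose $u_x,u_y,u_z$ as in the proof of Lemma~\ref{lem:twist}(c), with partners
$v_a$. Lemma~\ref{lem:basic} gives $\|v_a\|=1$, so the three traceless
operators $u_av_a$ are orthonormal. Since $u_av_aP=P$, we have
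$\langle u_av_a,F\rangle=4\tau(P)=1$. But $\|F\|^2=3$, so
\[
F=\sum_au_av_a .
\]
The $u_a$ obey the Pauli relations and have support $S$. They are thus the
logical operators of a code in $\cV_{|S|}$. The substitution
$\sigma_a\mapsto u_a$ is an injective $*$-homomorphism, so
$\frac14(I+\sum_a\sigma_a\otimes v_a)$ is a projector on $T$ and one new qubit.
It is a code projector because the $v_a$ have support $T$. Encoding the new
qubit with the $u_a$ gives $P$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $n\geq5$. If $\dim\cH_S=1$ for every proper $S$, then $P$ is equivalent to
a phase code.
\end{lemma}

\begin{proof}
Let $j,k$ be distinct channel qubits and $S=\{0,j,k\}$. The complement of $S$
is proper, so $\cH_S$ is spanned by one operator $u$ with $u^2=I$. Let $v$ be
its partner. We first show that $u$ is a product of single-qubit operators.

For a Pauli matrix $\sigma$ on a qubit of $S$, put $m=(u\sigma+\sigma u)/2$. By
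Lemma~\ref{lem:twist}(b) and \eqref{eq:pure},
\[
mP=\tfrac12(u+v)\sigma P=(uP+Pu)\sigma P=Pu\sigma P .
\]
So $mP=PmP$, and the Hermitian operator $m$ commutes with $P$.

Write $u=\sum_a\sigma_a^{(0)}m_a$, where the $m_a$ are Hermitian with support
$\{j,k\}$. The equation $u^2=I$ forces the $m_a$ to commute. In the magic basis
of two qubits, the Hermitian operators of full weight are the traceless real
symmetric matrices, and $SU(2)\otimes SU(2)$ becomes $SO(4)$ \cite{Makhlin02}.
So single-qubit unitaries on $j$ and $k$ diagonalize all the $m_a$, which puts
them in the span of $XX$, $YY$, and $ZZ$. In these coordinates
$u=\sum_a\sigma_{c_a}\otimes\sigma_a\otimes\sigma_a$ with $c_a\in\mathbb{R}^3$,
and $u^2=I$ forces the $c_a$ to be orthogonal. After a rotation of qubit $0$,
\[
u=\lambda_xXXX+\lambda_yYYY+\lambda_zZZZ .
\]
Suppose two of the $\lambda_a$ are nonzero. By the previous paragraph, $F$
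commutes with $\sigma_a\otimes\sigma_a$ on each pair of qubits in $S$, for two
values of $a$. Each Pauli term of $F$ then has the same letter on all three
qubits, so $F=\sum_a\sigma_a^{\otimes3}\otimes f_a$. Lemma~\ref{lem:basic}
gives
\[
\sigma_a^{\otimes3}P=E_0(\sigma_a^{\otimes3}F)P=f_aP\qquad(a=x,y,z).
\]
Thus $\dim\cH_S=3$, a contradiction.

In the original coordinates we therefore have
$u=\sigma_w^{(0)}\sigma_b^{(j)}\sigma_c^{(k)}$ for unit vectors $w,b,c$. From
$v=E_0(uF)$ we obtain
\begin{equation}\label{eq:split}
L_w=-\sigma_b^{(j)}\sigma_c^{(k)}v .
\end{equation}
Let $\cZ_j$ be the set of axes $\pm w$ for which $L_w$ is the tensor product of
an operator on qubit $j$ and an operator on the other channel qubits. By
\eqref{eq:split}, $\cZ_j$ and $\cZ_k$ share an axis. Conversely, a shared axis
$w$ gives a factorization of the form \eqref{eq:split}. Since
$\sigma_w^{(0)}L_wP=-P$, it then gives an element
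$\sigma_w^{(0)}\sigma_b^{(j)}\sigma_c^{(k)}$ of $\cH_S$. So $\cZ_j$ and $\cZ_k$
share exactly one axis.

Suppose $w,w'$ are different axes in $\cZ_j$, with $L_w=\sigma_b\otimes B$ and
$L_{w'}=\sigma_{b'}\otimes B'$. By \eqref{eq:pauli},
\[
L_{w\times w'}=\sigma_{b\times b'}\otimes BB',\qquad
(w\cdot w')I=(b\cdot b')BB' .
\]
The first equation shows that the axis of $w\times w'$ is in $\cZ_j$, and that
$BB'$ is traceless. The second then gives $w\cdot w'=0$. Hence each $\cZ_j$
consists of one axis or of three perpendicular axes.

We claim that all the $\cZ_j$ have a common axis. This is clear if one of them
is a single axis. Otherwise let $z$ be the axis shared by $\cZ_1$ and $\cZ_2$,
and suppose $z\notin\cZ_j$. Then $\cZ_j$ contains axes $x\in\cZ_1$ and
$y\in\cZ_2$, both perpendicular to $z$. They differ, so they are perpendicular
to each other. Then $y=\pm z\times x$ is a second axis in $\cZ_1\cap\cZ_2$,
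which is impossible.

The logical operator along the common axis is a product of single-qubit
operators. Up to equivalence, $L_z=Z^{\otimes n}$. Both $L_x$ and
$L_xZ^{\otimes n}$ have support $\{1,\dots,n\}$, so the Pauli terms of $L_x$
contain only $X$ and $Y$. Thus $L_x$ maps each basis state to a multiple of the
complementary state. Being a Hermitian involution, it has the form
\eqref{eq:phase}.
\end{proof}

\subsection{The Dimension of the Set of Codes}

\begin{theorem}\label{thm:dimension}
For odd $n\geq3$,
\[
\dim\cV_n=(2^{n-1}-n-1)+3(n+1),
\]
and every equivalence class has dimension $3(n+1)$. The codes that are not
equivalent to a phase code form a set of dimension less than $\dim\cV_n$.
\end{theorem}

\begin{proof}
Put $d_n=m_n+3(n+1)=2^{n-1}+2n+2$. Consider the map that applies a diagonal
unitary and then single-qubit unitaries to the repetition code. By
Example~\ref{ex:phase} and Theorem~\ref{thm:tangent}, its differential at the
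identity has rank at least $d_n$. So the codes equivalent to phase codes form a
semialgebraic set of dimension at least $d_n$.

We prove the remaining assertions by induction. For $n=3$ there are no proper
sets, so \eqref{eq:dimT} gives $\dim\cV_3\leq d_3$. All codes in $\cV_3$ are
equivalent, by Rains's theorem that every $((4,4,2))$ code is locally
equivalent to the $[[4,2,2]]$ code \cite[Theorem 8]{Rains99a}.

For $n\geq5$, Lemma~\ref{lem:twist}(c) divides $\cV_n$ into three
semialgebraic parts.
\begin{enumerate}
\item Some proper $S$ has $\dim\cH_S=3$. By Lemma~\ref{lem:concat}, this part
lies in finitely many polynomial images of sets $\cV_s\times\cV_t$, with
$s,t\geq3$ odd and $s+t=n+1$. Put $\alpha=2^{s-1}$ and $\beta=2^{t-1}$. Both
are at least $4$, so
\[
d_n-d_s-d_t=\alpha\beta-\alpha-\beta-4>0 .
\]
By induction, this part has dimension less than $d_n$.

\item No proper $S$ has $\dim\cH_S=3$, and some proper $S$ has $\cH_S=0$. Then
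$\dim\cT_P<d_n$ by \eqref{eq:dimT}. Every manifold in this part therefore has
dimension less than $d_n$.

\item Every proper $S$ has $\dim\cH_S=1$. Then $\dim\cT_P=d_n$, so this part has
dimension at most $d_n$. By Lemma~\ref{lem:phase}, all its members are
equivalent to phase codes.\qedhere
\end{enumerate}
\end{proof}

For $n=3,5,7,9$, the numbers of parameters up to equivalence are $0$, $10$,
$56$, and $246$. Proposition~\ref{prop:dual} translates the theorem into a
statement about unassisted codes.

\begin{corollary}
For even $N\geq4$, the qubit codes $((N,2^{N-2},2))$ depend on exactly
$2^{N-2}-N$ real parameters, up to single-qubit unitaries.
\end{corollary}

\begin{remark}
By Example~\ref{ex:phase}, the velocities of twists at the repetition code span
a space of dimension $3\cdot2^{n-1}$. This exceeds $\dim\cV_n$ for $n\geq5$.
The stabilizer code is thus a singular point of $\cV_n$, and a tangent-space
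calculation there would overcount the parameters $m_n$ by a factor of three.
\end{remark}

The encoder of Ref.~\cite{LBW14} has a number of gates linear in $n$. This is
far from typical.

\begin{corollary}\label{cor:gates}
For odd $n\geq3$ and almost every phase code, every $n$-qubit circuit of
two-qubit gates that encodes the code exactly has at least $2^{n-1}/15$ gates.
\end{corollary}

\begin{proof}
The projectors \eqref{eq:P} of circuits with $g$ gates lie in finitely many
polynomial images of $SU(4)^g$, which has dimension $15g$. If $15g<2^{n-1}$,
they meet the torus of phase codes in a set of measure zero.
\end{proof}

\section{Twist Classes}\label{sec:finite}

Two codes are in the same \emph{twist class} if a finite sequence of twists
leads from one to the other. Theorem~\ref{thm:tangent} is a statement about
first-order deformations, and $\cV_n$ can be singular. Nevertheless, twists
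account for all continuous parameters, including those of the smaller
families. The argument is in the spirit of the orbit theorem for families of
vector fields \cite{Sussmann73}.

\begin{theorem}\label{thm:finite}
For each odd $n\geq3$, the set $\cV_n$ has finitely many twist classes.
\end{theorem}

\begin{proof}
Call $P$ \emph{regular} if $\cV_n$ contains a smooth manifold of dimension
$d=\dim\cT_P$ through $P$.

We first show that the class of a regular point $P$ contains a neighborhood of
$P$ in $\cV_n$. By the implicit function theorem, $\cV_n$ is contained near $P$
in a manifold of dimension $d$. Since it also contains one, it is itself a
manifold of dimension $d$ near $P$. In particular, $\dim\cT_{P'}\geq d$ at
nearby points $P'$.

The space $\cH_S(P')$ is the kernel of the linear map
$u\mapsto uP'-4E_S(uP')P'$ on the traceless Hermitian operators acting on $S$.
This map depends smoothly on $P'$, so $\dim\cH_S(P')\leq\dim\cH_S(P)$ near $P$.
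By Theorem~\ref{thm:tangent}, equality must hold for every $S$. We can
therefore choose bases of the spaces $\cH_S(P')$ that depend smoothly on $P'$.
List all their elements as $u_1(P'),\dots,u_d(P')$, and put
\[
g_k^t(P')=e^{itu_k(P')}P'e^{-itu_k(P')} .
\]
The map $(t_1,\dots,t_d)\mapsto g_1^{t_1}\circ\dots\circ g_d^{t_d}(P)$ is smooth
near the origin and takes values in the class of $P$. By
Theorem~\ref{thm:tangent}, its differential at the origin has rank $d$. So its
image contains a neighborhood of $P$ in $\cV_n$.

Next we show that every class $\mathcal{O}$ contains a regular point. Let
$\overline{\mathcal{O}}\subseteq\cV_n$ be its real Zariski closure. No proper
algebraic subset of $\overline{\mathcal{O}}$ contains $\mathcal{O}$. So there
is a point $P\in\mathcal{O}$ near which $\overline{\mathcal{O}}$ is a smooth
manifold. All curves of twists through $P$ lie in $\mathcal{O}$, and their
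velocities span $\cT_P$ by Theorem~\ref{thm:tangent}. This manifold therefore
has dimension $\dim\cT_P$, and $P$ is regular.

Finally, partition $\cV_n$ into finitely many connected smooth manifolds, on
each of which $\dim\cT_P$ is constant. Call a piece \emph{full} if its
dimension equals this constant. All points of a full piece are regular. By
connectedness, a full piece lies in a single class. On the other hand, every
class contains a nonempty open subset of $\cV_n$ that is a manifold of some
dimension $d$, with $\dim\cT_P=d$ throughout. The pieces that meet this subset
have dimension at most $d$, and one of them must have dimension $d$. So every
class meets a full piece, and there are at most as many classes as full pieces.
\end{proof}

\section{Discussion}

We have described the deformations of the dual pair of EA repetition and
accumulator codes under arbitrary unitary encoders. For odd $n\geq3$ there are
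exactly $2^{n-1}-n-1$ parameters, diagonal gates supply the only family of that
size, and twists generate all codes from a finite list. The argument rests on
Theorem~\ref{thm:weight} and on the parity map $\theta$. This map excludes even
lengths, and at odd lengths it forces every tangent vector to attain equality
in that theorem.

We have not listed all the codes. In particular, we do not know whether the
class of the repetition code is the only twist class when $n\geq5$. By
Theorem~\ref{thm:tangent}, a code with $\cH_S=0$ for every proper $S$ would be
isolated up to equivalence, and we have not ruled out such codes. Doing so
would be a step toward a quantum version of the full classification in
Ref.~\cite{KP09}.

Our proofs are specific to qubits, since both $\theta$ and the cancellation in
Step 1 of Theorem~\ref{thm:weight} depend on the local dimension. The number of
parameters for larger alphabets remains to be determined. Another question is
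whether Theorem~\ref{thm:weight} has a stable version that constrains
approximate codes.

\end{document}
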